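\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\N{\mathcal{N}}
\def\C{\mathcal{C}}

\title{Minimax signal detection under weak noise assumptions:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study signal detection over an ellipsoid in the sequence model, when the noise variables have bounded fourth moments and may be arbitrarily dependent. Marteau and Sapatinas gave non-asymptotic upper and lower bounds for the minimax separation radius of this problem. We prove each bound in a few lines, with a better constant. The upper bound follows from one tail inequality for the norm of the noise, used under both hypotheses. The lower bound follows from shifting one real Gaussian variable. The resulting bounds are of the same order for every ellipsoid and every operator, with no regularity condition.
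\end{abstract}

\section{Introduction}

Suppose that one observes
\begin{equation}\label{eq:model}
y_k=b_k\theta_k+\varepsilon\,\xi_k,\qquad k\in\N,
\end{equation}
with $\N=\{1,2,\dots\}$ or $\N=\{1,\dots,n\}$. The numbers $b_k>0$ and $\varepsilon>0$ are given, while the signal $\theta\in l^2(\N)$ is not. We write $\Pr_{\theta,\xi}$ for the law of $y=(y_k)_{k\in\N}$. All that is known about the noise $\xi=(\xi_k)_{k\in\N}$ is that it lies in
\[
\Xi=\left\{\xi:\ \E[\xi_k]=0,\ \E[\xi_k^2]=1,\ \E[\xi_k^4]\le\C\ \text{ for all }k\in\N\right\},
\]
where $\C\ge1$ is fixed (for $\C<1$ the class is empty). Such observations come from linear inverse problems, the $b_k$ being the singular values of the operator.

For independent Gaussian noise, non-asymptotic detection bounds can be found in \cite{Baraud} and \cite{LLM}. The class $\Xi$ was treated by Marteau and Sapatinas \cite{MS}. Their main result, Theorem 4.1, shows that the squared separation radius is governed by the balance between a bias term and $\varepsilon^2\sum_{k\le D}b_k^{-2}$, as in estimation. For the upper bound, they expand the variance of a quadratic statistic under the alternative and estimate its diagonal and off-diagonal terms. For the lower bound, they compute the second moment of a likelihood ratio in a correlated $D$-dimensional Gaussian model, and fit a signal to the covariance matrix. We know of no other proof of their theorem.

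The closest later work concerns Gaussian noise in finite dimension, with sparsity constraints in place of an ellipsoid. Kotekal and Gao \cite[Section 2.1]{KG} show, by a norm test and a two-point argument, that perfectly correlated noise leads to a squared separation rate of the order of the dimension for dense signals. Wang, Yang and Tsybakov \cite{WYT} allow unknown correlations. They derive tests from estimators of the norm, and lower bounds from block-correlated noise.

Our purpose is to prove the theorem of \cite{MS} without either of its two computations. For the upper bound, we work with the norm of the projection estimator instead of its square. The triangle inequality then separates the signal from the noise, and no mixed moment appears. This way of turning an estimator into a test is classical; the point here is that it loses nothing against \cite{MS}, even in the constant. For the lower bound, we make the first $D$ noise variables equal and take $b_k\theta_k$ constant on these coordinates, so that the problem becomes one-dimensional. On these coordinates, this is the perfectly correlated noise of \cite{KG}. It is also the degenerate endpoint, excluded in \cite{MS}, of the common-factor noise used there. We then apply Le Cam's two-point method (see \cite[Chapter 2]{Tsybakov}) directly. No result from these references is needed in the proofs.

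As for notation, $\|\cdot\|$ is the Euclidean or $l^2$ norm, $x\wedge y=\min(x,y)$, and $\varphi$ is the standard Gaussian density. We set
\[
V_D=\varepsilon^2\sum_{k=1}^D b_k^{-2}\quad(D\in\N),
\qquad
C_1=\sup_{\xi\in\Xi}\,\sup_{k\in\N}\E[(\xi_k^2-1)^2]\le\C-1 .
\]

\section{Minimax Signal Detection}

Let $(a_k)_{k\in\N}$ be positive and non-decreasing. We assume that $a_k\to+\infty$ if $\N$ is infinite, and we put $a_{n+1}^{-2}=0$ if $\N=\{1,\dots,n\}$. For $r>0$, the hypotheses are
\[
H_0:\theta=0\qquad\text{and}\qquad
H_1:\theta\in\Theta_a(r)=\Big\{\theta:\ \sum_{k\in\N}a_k^2\theta_k^2\le1,\ \|\theta\|\ge r\Big\}.
\]
Fix $\alpha,\beta\in\,]0,1[$ and write $\delta=1-\alpha-\beta$. A test is a measurable function $\Psi(y)\in\{0,1\}$, the value $1$ meaning rejection of $H_0$. It has level $\alpha$ if $\Pr_{0,\xi}(\Psi=1)\le\alpha$ for every $\xi\in\Xi$.

\begin{definition}
The separation radius of a test $\Psi$ is
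\[
r(\Psi)=\inf\left\{r>0:\ \Pr_{\theta,\xi}(\Psi=0)\le\beta\ \text{ for all }\theta\in\Theta_a(r)\text{ and }\xi\in\Xi\right\}.
\]
The minimax separation radius $\tilde r_\varepsilon$ is the infimum of $r(\Psi)$ over the tests of level $\alpha$.
\end{definition}

\section{Control of the Two Bounds}

\subsection{A norm test and the upper bound}

For $u\in\,]0,1[$, let
\[
q_u=\Big(1+\sqrt{C_1/u}\Big)^{1/2}.
\]
Given $D\in\N$, we reject $H_0$ when the projection estimator $\hat\theta_D=(y_k/b_k)_{k\le D}$ is large:
\[
\Psi_D=\mathbf 1\big\{\|\hat\theta_D\|>q_\alpha\sqrt{V_D}\big\}.
\]
Apart from the value of the threshold, this is the spectral cut-off test of \cite{MS}.

\begin{proposition}\label{prop:upper}
For every $D\in\N$, the test $\Psi_D$ has level $\alpha$ and
\[
r(\Psi_D)^2\le(q_\alpha+q_\beta)^2\,V_D+a_{D+1}^{-2}.
\]
\end{proposition}

\noindent The proof is given in Section \ref{s:upper}.

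\subsection{A one-dimensional shift and the lower bound}

\begin{proposition}\label{prop:lower}
Assume that $\alpha+\beta<1$ and $\C\ge3$. For every $D\in\N$ and every test $\Psi$ of level $\alpha$,
\[
r(\Psi)^2\ge\big(2\pi\delta^2\,V_D\big)\wedge a_D^{-2}.
\]
\end{proposition}

\noindent The proof is given in Section \ref{s:lower}.

\medskip
\noindent\textbf{Remark:} Both assumptions are also made in \cite{MS}, although Theorem 4.1 there does not repeat them. The first is a hypothesis of their Proposition 3.3. The second says that $\Xi$ contains Gaussian sequences, which the proof of that proposition uses. Section \ref{s:conditions} relaxes the second assumption and shows that neither can simply be deleted.

\section{Minimax Separation Radius}

We first recall the constants of \cite{MS}. They are $\C_{\alpha,\beta}=1+4\delta^2$ and the solution $\C_\beta>K_1$ of
\begin{equation}\label{eq:Cbeta}
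\frac{2K_2\,\C_\beta^{-1}}{(1-K_1\C_\beta^{-1})^2}=\beta,
\end{equation}
where
\[
K_1=\sqrt{2C_1/\alpha},\qquad K_2=10+5C_1+2C_2+12\sqrt{C_1},\qquad
C_2=\sup_{\xi\in\Xi}\,\sup_{k\in\N}|\E[\xi_k^3]|.
\]
(The root larger than $K_1$ is the one used in \cite[Section 7.2]{MS}, where the mean of the statistic has to exceed the threshold $K_1V_D$.) The rightmost bounds below are those of \cite[Theorem 4.1]{MS}.

\begin{thm}\label{thm:main}
For all $\alpha,\beta\in\,]0,1[$ and $\varepsilon>0$,
\begin{equation}\label{eq:up}
\tilde r_\varepsilon^2\ \le\ \inf_{D\in\N}\Big[(q_\alpha+q_\beta)^2\,V_D+a_{D+1}^{-2}\Big]
\ \le\ \inf_{D\in\N}\Big[\C_\beta V_D+a_D^{-2}\Big].
\end{equation}
If $\alpha+\beta<1$ and $\C\ge3$, then also
\begin{equation}\label{eq:low}
\tilde r_\varepsilon^2\ \ge\ \sup_{D\in\N}\Big[\big(2\pi\delta^2\,V_D\big)\wedge a_D^{-2}\Big]
\ \ge\ \sup_{D\in\N}\Big[\big(\tfrac14\ln(\C_{\alpha,\beta})\,V_D\big)\wedge a_D^{-2}\Big].
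\end{equation}
\end{thm}

\noindent The proof is given in Section \ref{s:main}.

\medskip
In \cite{MS}, the two bounds are shown to be of the same order under a regularity condition, which includes bounds on the ratios $a_{D-1}/a_D$ and $b_{D-1}/b_D$. Having $a_{D+1}$ in place of $a_D$ in \eqref{eq:up} makes this condition unnecessary.

\begin{corollary}\label{cor:match}
Assume that $\alpha+\beta<1$ and $\C\ge3$, and let $\rho^2=\sup_{D\in\N}[V_D\wedge a_D^{-2}]$. Then
\[
\big(1\wedge 2\pi\delta^2\big)\,\rho^2\ \le\ \tilde r_\varepsilon^2\ \le\ \big(1+(q_\alpha+q_\beta)^2\big)\,\rho^2 .
\]
\end{corollary}

\noindent The proof, a standard balancing argument (compare \cite{Baraud}, \cite{LLM}), is given in Section \ref{s:match}.

\medskip
\noindent\textbf{Remark:} For fixed $\alpha$ and $\C$, the constant $(q_\alpha+q_\beta)^2$ is $O(\beta^{-1/2})$ as $\beta\to0$, whereas $\C_\beta$ is of order $\beta^{-1}$. In the lower bound, the constant in front of $V_D$ is improved by a factor of at least $2\pi$.

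\section{The Conditions on the Noise and on the Error Levels}\label{s:conditions}

This section is not needed for Theorem \ref{thm:main}. Its first result says that the argument for the lower bound still works when $\Xi$ contains no Gaussian sequence.

\begin{proposition}\label{prop:small}
If $\alpha+\beta<1$ and $1<\C<3$, the conclusions of Proposition \ref{prop:lower} and Corollary \ref{cor:match} hold with $3(\C-1)$ in place of $2\pi$. In particular, the rightmost term of \eqref{eq:low} is a lower bound for $\tilde r_\varepsilon^2$ whenever $\alpha+\beta<1$ and $\C\ge4/3$.
\end{proposition}

\noindent The proof is given in Section \ref{s:small}. Some restriction on $\C$, and some restriction on $\alpha+\beta$, must remain.

\begin{proposition}\label{prop:false}
The rightmost term of \eqref{eq:low} can exceed $\tilde r_\varepsilon^2$ in each of the following cases: {\rm(i)} $\C=1$ and $\alpha+\beta<1$; {\rm(ii)} $\C=3$ and $\alpha+\beta>1$.
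\end{proposition}

\noindent The examples are given in Section \ref{s:false}.

\section{Concluding Remarks}

The proof explains why estimation rates appear in this testing problem. The quantity $V_D+a_{D+1}^{-2}$ is the maximal quadratic risk of the projection estimator over the ellipsoid, and a signal much larger than the estimation error is detected. With independent noise one can do better, because the squared norm of the noise may concentrate around $V_D$. Within $\Xi$, the whole variance $V_D$ can be placed along one direction, and a signal of comparable energy in that direction is hidden.

The fourth moments affect only the constants. If they are not assumed finite, Markov's inequality still gives \eqref{eq:tail} below with $q_u=u^{-1/2}$. With this value, Propositions \ref{prop:upper} and \ref{prop:lower} and Corollary \ref{cor:match} hold for the class of all centred noises with unit variances.

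\section{Appendix}

\subsection{Proof of Proposition \ref{prop:upper}}\label{s:upper}

Fix $\xi\in\Xi$ and write $\hat\theta_D=\theta_{\le D}+Z$, where $\theta_{\le D}=(\theta_k)_{k\le D}$ and $Z=(\varepsilon\xi_k/b_k)_{k\le D}$. By the triangle inequality in $L^2(\Pr)$, the variable
\[
\|Z\|^2-V_D=\varepsilon^2\sum_{k=1}^Db_k^{-2}(\xi_k^2-1)
\]
has $L^2(\Pr)$ norm at most $\sqrt{C_1}\,V_D$. Chebyshev's inequality gives, for $u\in\,]0,1[$,
\begin{equation}\label{eq:tail}
\Pr\big(\|Z\|>q_u\sqrt{V_D}\big)=\Pr\big(\|Z\|^2-V_D>\sqrt{C_1/u}\;V_D\big)\le u
\end{equation}
(if $C_1=0$, the probability is zero). Under $H_0$ we have $\hat\theta_D=Z$, so $\Psi_D$ has level $\alpha$.

Now let $\theta\in\Theta_a(r)$ with $r^2>(q_\alpha+q_\beta)^2V_D+a_{D+1}^{-2}$. Since $\sum_{k>D}\theta_k^2\le a_{D+1}^{-2}$, we have $\|\theta_{\le D}\|>(q_\alpha+q_\beta)\sqrt{V_D}$. Hence $\Psi_D=0$ implies
\[
\|Z\|\ge\|\theta_{\le D}\|-\|\hat\theta_D\|>q_\beta\sqrt{V_D},
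\]
which has probability at most $\beta$ by \eqref{eq:tail}. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:lower}}\label{s:lower}

Take $r>0$ with $r^2<(2\pi\delta^2V_D)\wedge a_D^{-2}$, and put $t=r/\sqrt{V_D}$. With $\eta,\eta'$ independent standard Gaussian variables, define
\[
(\theta_k,\xi_k)=(\varepsilon t/b_k,\ \eta)\quad\text{for }k\le D,
\qquad
(\theta_k,\xi_k)=(0,\ \eta')\quad\text{for }k>D.
\]
Then $\xi\in\Xi$. Also $\theta\in\Theta_a(r)$, because $\|\theta\|=r$ and $\sum_ka_k^2\theta_k^2\le a_D^2r^2\le1$.

The first $D$ observations all equal $\varepsilon\eta$ under $\Pr_{0,\xi}$ and $\varepsilon(\eta+t)$ under $\Pr_{\theta,\xi}$. The others equal $\varepsilon\eta'$ in both cases. Let $g(x)=\E[\Psi(\varepsilon x,\dots,\varepsilon x,\varepsilon\eta',\varepsilon\eta',\dots)]$, with $\varepsilon x$ repeated $D$ times. Since $0\le g\le1$, and $\varphi(x-t)\ge\varphi(x)$ exactly when $x\ge t/2$,
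\begin{align}
\Pr_{\theta,\xi}(\Psi=1)-\Pr_{0,\xi}(\Psi=1)
&=\E[g(\eta+t)-g(\eta)]\nonumber\\
&\le\int_{t/2}^{\infty}\big(\varphi(x-t)-\varphi(x)\big)\,dx
=\int_{-t/2}^{t/2}\varphi(x)\,dx\le\frac{t}{\sqrt{2\pi}}<\delta.\label{eq:shift}
\end{align}
Thus $\Pr_{\theta,\xi}(\Psi=0)>1-\alpha-\delta=\beta$. As $\theta\in\Theta_a(r')$ for every $r'\le r$, it follows that $r(\Psi)\ge r$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}\label{s:main}

The first inequalities in \eqref{eq:up} and \eqref{eq:low} are Propositions \ref{prop:upper} and \ref{prop:lower}, optimized over $D$. It remains to compare the constants. For \eqref{eq:low}, use $\frac14\ln(1+4\delta^2)\le\delta^2$. For \eqref{eq:up}, let $h=\sqrt{K_2/(2\beta)}$, so that
\[
h^2\ge\frac{1+\sqrt{C_1}}{\beta}\ge q_\beta^2\ge1
\qquad\text{and}\qquad h^2+K_1\ge q_\alpha^2 .
\]
Equation \eqref{eq:Cbeta} reads $\C_\beta-K_1=2h\sqrt{\C_\beta}$. Therefore $\sqrt{\C_\beta}=h+\sqrt{h^2+K_1}\ge q_\beta+q_\alpha$. Finally, $a_{D+1}^{-2}\le a_D^{-2}$. \hfill$\Box$

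\subsection{Proof of Corollary \ref{cor:match}}\label{s:match}

The lower bound is immediate from \eqref{eq:low}. If $V_1>a_1^{-2}$, then $\tilde r_\varepsilon^2\le a_1^{-2}\le\rho^2$, because $\Theta_a(r)$ is empty for $r>a_1^{-1}$. Otherwise, let $D$ be the largest index with $V_D\le a_D^{-2}$. It exists since either $\N$ is finite or $a_k^{-2}\to0$. Then $V_D\le\rho^2$. Moreover $a_{D+1}^{-2}\le\rho^2$, since this number is either zero or equal to $V_{D+1}\wedge a_{D+1}^{-2}$. Use this $D$ in \eqref{eq:up}. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:small}}\label{s:small}

Let $s=(\C-1)/4$. In Section \ref{s:lower}, take $\eta=\sqrt{1-s}\,S+\sqrt s\,U$ and an independent copy $\eta'$, where $S$ is uniform on $\{-1,1\}$, $U$ is uniform on $[-\sqrt3,\sqrt3]$, and $S,U$ are independent. Then $\eta$ is centred, has variance one, and
\[
\E[\eta^4]=(1-s)^2+6s(1-s)+\tfrac95s^2\le1+4s=\C .
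\]
Given $S$, the variable $\eta$ is uniform on an interval $I$ of length $\ell=\sqrt{3(\C-1)}$. The set $(I+t)\setminus I$ has length at most $t$, so $\E[g(\eta+t)-g(\eta)]\le t/\ell$. This replaces the bound $t/\sqrt{2\pi}$ in \eqref{eq:shift}, and the rest of Sections \ref{s:lower} and \ref{s:match} applies with $\ell^2$ in place of $2\pi$. For $\C\ge4/3$, we have $\ell^2\delta^2\ge\delta^2\ge\frac14\ln(\C_{\alpha,\beta})$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:false}}\label{s:false}

(i) When $\C=1$, each $\xi_k$ is uniform on $\{-1,1\}$. Reject $H_0$ when $|y_k|>\varepsilon$ for some $k$. Under $H_0$, this has probability zero. If $\theta_k\ne0$, it happens whenever $\xi_k$ has the sign of $\theta_k$, hence with probability at least $1/2$. For $\alpha=1/4$ and $\beta=1/2$ we get $\tilde r_\varepsilon=0$, while the rightmost term of \eqref{eq:low} is positive.

(ii) Let $\N=\{1\}$, $a_1=b_1=\varepsilon=1$, $\alpha=10/11$ and $\beta=1-1/3200$. The test $\Psi=\mathbf 1\{y_1^2>11/10\}$ has level $\alpha$ by Markov's inequality. If $1/5\le\theta_1^2\le1$, then $\E[y_1^4]\le8(1+3)=32$, and the Cauchy--Schwarz inequality gives
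\[
\tfrac1{10}\le\E\big[y_1^2-\tfrac{11}{10}\big]\le\E[y_1^2\,\Psi]\le\sqrt{32\,\Pr_{\theta,\xi}(\Psi=1)} .
\]
Hence $\Pr_{\theta,\xi}(\Psi=0)\le\beta$, and $\tilde r_\varepsilon^2\le1/5$. But $4\delta^2>3$, so the rightmost term of \eqref{eq:low} exceeds $\frac14\ln4>1/5$. \hfill$\Box$

\end{document}
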